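# Sequential detection of monotone drifts: the exact delay ratio of the GLR test and the limits of scan statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized likelihood ratio (GLR) test fits a single change to the data. We determine what this costs when the mean moves through many changes, each of which may be undetectable.

For independent observations from a regular one-parameter exponential family, we compute the worst-case ratio, over monotone drifts, between the first-order delay of GLR and the best possible delay. The limit is that of a long pre-change sample, and lower bounds are averaged over the onset time. The ratio always lies between $4e/(4e-1)\approx1.10$ and $e/(e-1)\approx1.58$. It takes the first value for a Gaussian mean and the second for a decreasing Gaussian variance. No choice of thresholds lowers it, nor does any other scan of monotone two-sample tests.

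For monotone Gaussian means at a fixed false alarm level, the best scan needs Kullback-Leibler information $(\frac18+o(1))\ln^2T$ in the worst case to react by time $T$, whereas another strategy needs $O(\ln T)$. Finally, under sub-Gaussian noise, arbitrary earlier changes inflate the gap that GLR needs by at most $\sqrt2$. This factor is sharp for Gaussian noise at small false alarm levels.

## 1. Change-point setups with many small changes

A sequential detector should react soon after the distribution of its observations moves. For one abrupt change, the GLR test is first-order optimal (Lorden, 1971; Lai, 1998), even when the pre-change parameter is unknown (Lai and Xing, 2010). Maillard (2019) gives finite-time delay bounds under sub-Gaussian noise. Later bounds under a global false alarm constraint appear in Yu et al. (2020) and Saha and Ramdas (2026).

Maillard also considers *undetectable* changes, which no valid strategy can find reliably from their two adjacent segments. He handles them either with a more expensive test or under a centering assumption. His Assumption 4 excludes runs of undetectable changes, whose effects can add up. Gafni et al. (2026) dispense with such assumptions and bound the damage done by missed changes up to an unspecified constant.

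A run of changes in one direction is a monotone drift. Optimal delays are known when its shape is given or parametric (Yakir et al., 1999; Liang et al., 2021). Zou et al. (2009) compare control charts on linear drifts, and Frisén and Andersson (2009) propose an isotonic detector. To our knowledge, the worst case of GLR over all monotone shapes has not been determined.

**Model** The observations $Y_1,Y_2,\dots$ are independent, with means $m_1,m_2,\dots$. We write $S_{s,t}=\sum_{s<i\le t}Y_i$, $\bar Y_{s,t}=S_{s,t}/(t-s)$ and $\bar m_{s,t}=\mathbb E\bar Y_{s,t}$.

Unless stated otherwise, the laws belong to a non-degenerate family $p_\theta(y)=e^{\theta y-\psi(\theta)}$ whose natural parameter set is an open interval. The means then range over an open interval $\mathcal M$. We denote by $\mathrm{kl}(x,m)$ the Kullback-Leibler divergence in the mean parametrization, extended to boundary values of $x$ by limits.

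**GLR** For $0\le r<s<t$, let
$$G_{r,s,t}=\inf_{m\in\mathcal M}\Big\{(s-r)\,\mathrm{kl}(\bar Y_{r,s},m)+(t-s)\,\mathrm{kl}(\bar Y_{s,t},m)\Big\}.$$
The GLR test stops when some $G_{0,s,t}$ reaches a threshold. Maillard's robust test rGLR, defined with the Gaussian statistic, also scans over $r$.

**Scan strategies** Our lower bounds cover a larger class.

**Definition 1 (Scan strategy)** *A scan strategy is given by measurable sets $R^+_{r,s,t}$ and $R^-_{r,s,t}$ of possible values of $(S_{r,s},S_{s,t})$, for $0\le r\le s<t$. Each $R^+$ is stable under decreasing the first coordinate and increasing the second. Each $R^-$ is stable under the opposite moves. The strategy stops at the first $t$ such that $(S_{r,s},S_{s,t})\in R^+_{r,s,t}\cup R^-_{r,s,t}$ for some $r,s$.*

Since $G_{r,s,t}$ grows when the two averages move apart, GLR and rGLR are scan strategies for any deterministic thresholds. So are the CUSUM test of Page (1954) and moving-sum tests.

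**False alarms** We use Maillard's constraint.

**Definition 2 (Uniformly-good strategy)** *A strategy with alarm time $\hat\tau$ is $\delta$-uniformly-good if $\mathbb P(\hat\tau<\infty)\le\delta$ whenever the mean is constant.*

## 2. Outline and contributions

Section 3 contains the main results. Theorem 3 identifies the first-order delay of the best scan strategy on each monotone drift and shows that GLR attains it. Theorem 5 computes the worst-case ratio to the optimal delay in every regular one-parameter exponential family. Corollary 7 gives a finite-time version for sub-Gaussian noise.

Section 4 shows that, for Gaussian means, the loss is unbounded when measured in information, and gives its sharp constant (Theorem 8).

Section 5 turns to changes that precede the change of interest. Theorem 9 is a sharp counterpart of Theorem 12 of Maillard (2019), with no assumption on those changes.

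The proofs are in the appendices. They do not use the concentration inequalities of Maillard (2019).

## 3. Detection delay on monotone drifts

Fix $m_0\in\mathcal M$ and put $I(m)=\mathrm{kl}(m,m_0)$. A *profile* is a nondecreasing function $g:(0,\infty)\to\mathcal M\cap[m_0,\infty)$ that is not identically $m_0$. Downward drifts are covered by changing $Y$ into $-Y$.

**Assumption 1 (Drift after a long stationary period)** *The family, $m_0$ and $g$ are fixed. We let $n\to\infty$, with $\delta=\delta_n\in(0,1)$ such that $\Lambda=\ln(n/\delta)=o(n)$. For $\tau\in(n,2n]$, the law $\mathbb P_\tau$ has $m_i=m_0$ for $i\le\tau$, and $m_{\tau+j}=g(j/\Lambda)$ for $j\ge1$.*

Both fixed and vanishing $\delta$ are allowed. Define
$$d^\star(g)=\inf\Big\{d:\int_0^dI(g)\ge1\Big\},\qquad d^{\rm scan}(g)=\inf\{d:H(d)\ge1\},$$
where
$$H(d)=\sup_{0<x\le d}\,x\,I\Big(\frac1x\int_{d-x}^dg\Big).$$

### 3.1. The two optimal delays

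For integers $J,k\ge1$ with $Jk<t$, cut $(0,t]$ into the block $(0,t-Jk]$ followed by $J$ blocks of length $k$. Writing $\bar Y_B$ for the average over a block $B$, consider the test
$$\inf_m\sum_B|B|\,\mathrm{kl}(\bar Y_B,m)\ \ge\ \Big(1+\frac1L\Big)\big(L+(J+1)\ln(2L+2)\big),\qquad L=\ln\frac{7J^2k^2\,t\ln^2t}{\delta}.\tag{1}$$
The strategy $\mathrm{GLR}_1$ stops when (1) holds for $J=1$ and some $k$. This is the usual GLR test with a particular threshold. The benchmark $\mathrm{GLR}_\infty$ stops when (1) holds for some $J$ and $k$. Neither strategy knows $n$, $m_0$ or $g$.

**Theorem 3 (Detection delay)** *Under Assumption 1, let*
$$\bar p(d)=\frac1n\sum_{n<\tau\le2n}\mathbb P_\tau(\tau<\hat\tau\le\tau+d\Lambda).$$

*(i) If $d<d^\star(g)$, then $\bar p(d)\to0$ uniformly over $\delta$-uniformly-good strategies.*

*(ii) If $d<d^{\rm scan}(g)$, then $\bar p(d)\to0$ uniformly over $\delta$-uniformly-good scan strategies.*

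*(iii) $\mathrm{GLR}_1$ and $\mathrm{GLR}_\infty$ are $\delta$-uniformly-good. Moreover $\min_\tau\mathbb P_\tau(\hat\tau\le\tau+d\Lambda)\to1$ for $\mathrm{GLR}_1$ if $d>d^{\rm scan}(g)$, and for $\mathrm{GLR}_\infty$ if $d>d^\star(g)$.*

Part (i) is the classical information bound, proved by the method of Lai (1998), and part (iii) uses standard arguments. The new statement is (ii). It holds even for scans designed with knowledge of $n$, $m_0$ and $g$.

**Remark 4 (Averaging)** *The average over $\tau$ prevents a strategy from spending its whole false alarm budget at one date. When $\ln n=o(\ln(1/\delta))$, the same proofs give (i) and (ii) for every $\tau$.*

### 3.2. The worst-case ratio

For $m>m_0$, let
$$N(m)=m-\frac{I(m)}{I'(m)},\qquad q(m)=\frac{I(N(m))}{I(m)}.$$
Thus $q(m)$ is the fraction of the divergence left after one step of Newton's method for the equation $I=0$.

**Theorem 5 (Exact delay ratio)** *The supremum of $d^{\rm scan}(g)/d^\star(g)$ over all profiles is*
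$$\rho=\frac1{1-\gamma},\qquad\text{where}\quad\gamma=\sup_{m_0<a<b,\ b\in\mathcal M}\ \frac{I(a)}{I(b)}\int_a^bq(m)\,\frac{I'(m)}{I(m)}\,dm .$$

*(i) For every family and every $m_0$,*
$$\frac{4e}{4e-1}\le\rho\le\frac e{e-1}.$$

*(ii) If the variance is a nondecreasing function of the mean above $m_0$, then $\rho=4e/(4e-1)$. This covers a Gaussian mean, an increasing Poisson rate and an increasing variance of a centered Gaussian.*

*(iii) For a decreasing variance of a centered Gaussian, $\rho=e/(e-1)$.*

So in every family there are monotone drifts on which all scan strategies are about 10% slower than $\mathrm{GLR}_\infty$. Conversely, replacing GLR never divides the first-order delay by more than $e/(e-1)$.

**Example 1** *For $\mathcal N(m,1)$ with $m_0=0$, an abrupt change has ratio $1$, and a linear drift has ratio $(9/8)^{1/3}\approx1.04$. A worst profile is*
$$g(u)=\frac1{\sqrt{2(1-u)}}\ \text{ for }u<1-\frac1e,\qquad g(u)=\sqrt{2e}\ \text{ afterwards}.$$
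*It has $d^{\rm scan}=1$ and $d^\star=1-\frac1{4e}$.*

**Remark 6 (Small changes suffice)** *The supremum is unchanged if $g$ must be continuous and strictly increasing with $g(0+)=m_0$. Every time step of the drift is then a change of vanishing size.*

### 3.3. A finite-time version

For the rest of the main text the noise scale is $\sigma=1$. Put
$$Z_{s,t}=\sqrt{\frac{s(t-s)}t}\,(\bar Y_{s,t}-\bar Y_{0,s}),\qquad\mathcal I_t=\frac12\sum_{i\le t}(m_i-\bar m_{0,t})^2 .$$
For Gaussian noise, $\mathcal I_t$ is the divergence from the law of the first $t$ observations to the nearest law with constant mean.

Let $\mathrm{GLR}(b)$ stop when $|Z_{s,t}|\ge b(s,t)$ for some $1\le s<t$, where $b$ is positive. Maillard's sub-Gaussian test has this form.

**Corollary 7 (Non-asymptotic delay)** *Let the noise be 1-sub-Gaussian, and let the mean sequence be monotone and constant up to $\tau$. Write $\tilde d=\tau d/(\tau+d)$. Let $\beta\in(0,1)$, and let $d_1,d_2$ be positive integers such that*
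$$\tilde d_2>\frac{4e}{4e-1}\,\tilde d_1\qquad\text{and}\qquad\sqrt{2\mathcal I_{\tau+d_1}}\ge\max_sb(s,\tau+d_2)+\sqrt{2\ln(1/\beta)} .$$
*Then $\mathrm{GLR}(b)$ stops by time $\tau+d_2$ with probability at least $1-\beta$.*

For one change of size $\Delta$, we have $2\mathcal I_{\tau+d}=\tilde d\Delta^2$. The single-change guarantee therefore extends to all monotone drifts, at the price of one explicit factor in $\tilde d$.

## 4. Information accumulated before an alarm

The drift of Example 1 accelerates, so a short extra delay can waste much information. Repeating this over many time scales makes the loss unbounded.

**Theorem 8 (Information threshold of scans)** *Let the noise be standard Gaussian, and fix $\delta\in(0,1)$ and $\varepsilon>0$.*

*(i) For large $n$ and each $T\in(n,2n]$, there is a nondecreasing mean sequence with values in $[0,1/\ln n]$ and $\mathcal I_T\ge(\frac18-\varepsilon)\ln^2T$, whose law $\mathbb P^T$ has the following property. Uniformly over $\delta$-uniformly-good scan strategies,*
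$$\frac1n\sum_{n<T\le2n}\mathbb P^T(\hat\tau\le T)\le\delta+o(1).$$

*(ii) For a constant $C_\delta$, the test $\mathrm{GLR}(b)$ with*
$$b(s,t)=\sqrt{2\ln\frac t{t-s}}+C_\delta\sqrt{\ln\ln(16t)}$$
*is $\delta$-uniformly-good. As $T\to\infty$, it stops by $T$ with probability tending to one, uniformly over monotone sequences with $\mathcal I_T\ge(\frac18+\varepsilon)\ln^2T$.*

*(iii) Some $\delta$-uniformly-good strategy has the same guarantee under the weaker condition $\mathcal I_T\ge30\ln T$.*

In the sequences built for (i), every change borders a segment of length one. On its two adjacent segments, the data are therefore within total variation $1/\ln n$ of a law with constant mean. For $\delta<1/2$ and large $n$, all these changes are undetectable in Maillard's sense.

## 5. Robustness to earlier changes

Missed changes bias the reference average $\bar Y_{0,s}$ and can mask a later change. Fix $1\le\ell<\tau$ and $d\ge1$. Let the means be arbitrary up to $\tau-\ell$, constant on $(\tau-\ell,\tau]$, and constant on $(\tau,\tau+d]$, with a gap $\Delta>0$ between the last two values. Put
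$$w=\sqrt{\frac1\ell-\frac1\tau}+\sqrt{\frac1d+\frac1\tau},\qquad w_0=\sqrt{\frac1\ell+\frac1d}.$$

**Theorem 9 (Exact cost of masking)** *Let $\beta\in(0,1)$.*

*(i) Suppose the noise is 1-sub-Gaussian and $b(s,t)\le\bar b$ for all $s<t\le\tau+d$. If*
$$\Delta\ge\bar b\,w+w_0\sqrt{2\ln(1/\beta)},$$
*then $\mathrm{GLR}(b)$ stops by $\tau+d$ with probability at least $1-\beta$.*

*(ii) Suppose the noise is standard Gaussian, and let $\zeta_\delta$ be its quantile of order $1-\delta/2$. If*
$$\Delta\le w\Big(\zeta_\delta-\sqrt{2\ln\big((\tau+d)^2/\beta\big)}\Big),$$
*then there is such a sequence, with one earlier change, on which every $\delta$-uniformly-good $\mathrm{GLR}(b)$ stops by $\tau+d$ with probability at most $\beta$.*

The two bounds match to first order when $\beta$ is fixed and $\ln(\tau+d)=o(\ln(1/\delta))$, since a union bound then gives valid thresholds with $\bar b\sim\zeta_\delta$.

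In that regime, rGLR needs a gap of only $(1+o(1))\zeta_\delta w_0$. We always have $w\le\sqrt2\,w_0$, with equality when $1/\ell-1/d=2/\tau$. Thus $\sqrt2$ is the largest ratio between the two guarantees.

## 6. Discussion and extensions

**Related ideas** Abelson and Tukey (1963) studied the efficiency of a single contrast against all monotone alternatives. This is the closest precedent we know for the logarithmic loss in Theorem 8, which concerns arbitrarily many sequential two-sample tests. Fixed-sample testing rates for the monotone cone are in Wei et al. (2019).

The upper bounds of Theorem 8 borrow the scale-dependent calibration of Dümbgen and Spokoiny (2001) and the geometric partitions of Birgé (1987). Theorem 5 uses majorization in the sense of Hardy, Littlewood and Pólya (1952).

Gafni et al. (2026) already show that masking is bounded without separation assumptions. Theorem 9 adds the exact boundary and its converse.

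**Limits of the results** Theorem 3 concerns first-order, high-probability delays for a fixed profile, and says nothing about expected delays. Monotonicity is essential to our upper bounds in Sections 3 and 4. We have not optimized the constant 30. We do not treat families with several parameters.

## Conclusion

On monotone drifts in regular one-parameter exponential families, GLR is first-order optimal among scan strategies, and its worst-case delay ratio to the best strategy lies between $4e/(4e-1)$ and $e/(e-1)$. Sharper thresholds cannot close this gap, nor can a scan over starting points. Tests that pool evidence from several blocks, such as (1), do close it.

## Appendix A. Delays in exponential families

Let $\mathbb P_0$ be the law with constant mean $m_0$. Each value of $\hat\tau$ lies in at most $D$ of the windows $(\tau,\tau+D]$. Hence every $\delta$-uniformly-good strategy satisfies
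$$\sum_\tau\mathbb P_0(\tau<\hat\tau\le\tau+D)\le D\delta.\tag{2}$$

For $d'>d$, extending a window $(d-x,d]$ to $(d-x,d']$ does not lower the average of $g$, and multiplies the length by at least $d'/d$. Therefore
$$H(d')\ge\frac{d'}d\,H(d).\tag{3}$$
In particular, $H<1$ before $d^{\rm scan}$ and $H>1$ after it.

The next lemma says that a one-sided test based on a sum only benefits from the divergence of the average mean.

**Lemma 10 (Change of measure for a sum)** *Fix $d>0$ and $[m_0,m^+]\subset\mathcal M$. There are $c,C>0$ such that the following holds for large $\Lambda$. Let $V$ be a sum of $1\le k\le d\Lambda$ independent observations whose means lie in $[m_0,m^+]$ and have average $\bar m$. For every upper half-line $A$,*
$$\mathbb P(V\in A)\le e^{kI(\bar m)+C\Lambda^{5/8}}\,\mathbb P_0(V\in A)+e^{-c\Lambda^{1/4}}.$$

**Proof of Lemma 10:**

All natural parameters below stay in a fixed compact set, on which $\psi''$ is bounded above and away from zero.

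Suppose first that $k\le\sqrt\Lambda$. The log-likelihood ratio $\mathcal L$ of the $k$ observations against $\mathbb P_0$ satisfies $\mathbb Ee^{\lambda\mathcal L}\le e^{Ck}$ for a fixed small $\lambda>0$. So $\mathbb P(\mathcal L>C'\sqrt\Lambda)\le e^{-\sqrt\Lambda}$ for some $C'$. A change of measure on the complementary event gives the claim.

Suppose now that $k>\sqrt\Lambda$, and put $\eta=\Lambda^{1/8}/\sqrt k\le\Lambda^{-1/8}$. If $A\subset[k(\bar m+\eta),\infty)$, Chernoff's bound gives $\mathbb P(V\in A)\le e^{-ck\eta^2}=e^{-c\Lambda^{1/4}}$.

Otherwise $A$ contains $E=[k(\bar m+\eta),k(\bar m+3\eta)]$. Consider i.i.d. observations with mean $m'=\bar m+2\eta$ and natural parameter $\theta'$. By Chebyshev's inequality, they give $\{V\in E\}$ probability at least $1/2$. On that event, their log-likelihood ratio against $\mathbb P_0$ is
$$kI(m')+(\theta'-\theta_0)(V-km')\le kI(\bar m)+Ck\eta.$$
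Thus $\mathbb P_0(V\in A)\ge\frac12e^{-kI(\bar m)-Ck\eta}$. Since $k\eta\le\sqrt d\,\Lambda^{5/8}$, the right side of the claimed inequality is at least one after enlarging $C$. □

**Proof of Theorem 3:**

Put $D=\lfloor d\Lambda\rfloor$ and $A_\tau=\{\tau<\hat\tau\le\tau+D\}$. By (2), the average of $\mathbb P_0(A_\tau)$ over $\tau$ is at most $De^{-\Lambda}$.

**i) All strategies** Choose $a$ with $\int_0^dI(g)<a<1$. Under $\mathbb P_\tau$, the log-likelihood ratio up to time $\tau+D$ has mean $\Lambda\int_0^dI(g)+O(1)$ and variance $O(\Lambda)$. Hence $\mathbb P_\tau(A_\tau)\le e^{a\Lambda}\mathbb P_0(A_\tau)+O(1/\Lambda)$. Averaging over $\tau$ gives the claim.

**ii) Scan strategies** Choose $d<d'<d^{\rm scan}$, and take $\Lambda$ large enough that $(D+1)/\Lambda\le d'$. By monotonicity, the average mean $\bar m$ of any window of $k$ observations in $(\tau,\tau+D]$ is at most the average of $g$ on $(d'-k/\Lambda,d']$. So every such window satisfies
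$$kI(\bar m)\le\Lambda H(d'),\qquad\text{with }H(d')<1.\tag{4}$$

For $\tau\le r'\le s'<t\le\tau+D$, define two events $E^\pm(r',s',t)$. Each requires that $\hat\tau>\tau$, and that $(S_{r,s},S_{s,t})\in R^\pm_{r,s,t}$ for some $r\le s$ with $\max(r,\tau)=r'$ and $\max(s,\tau)=s'$. There are at most $2(D+1)^3$ such events, and their union is $A_\tau$.

Given $Y_1,\dots,Y_\tau$, the event $E^+$ depends only on the independent sums $U=S_{r',s'}$ and $V=S_{s',t}$. It is nonincreasing in $U$ and nondecreasing in $V$. An exponential family is stochastically increasing in its mean. Giving $U$ its law under $\mathbb P_0$ can therefore only raise the probability of $E^+$.

Now condition also on $U$, apply Lemma 10 to $V$, and use (4). This yields
$$\mathbb P_\tau(E^+)\le e^{\Lambda H(d')+C\Lambda^{5/8}}\,\mathbb P_0(E^+)+e^{-c\Lambda^{1/4}}.$$
The same bound holds for $E^-$, by exchanging $U$ and $V$. When $r'=s'$, the first step already gives $\mathbb P_\tau(E^-)\le\mathbb P_0(E^-)$.

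Since $\mathbb P_0(E^\pm)\le\mathbb P_0(A_\tau)$, summing and averaging gives
$$\bar p(d)\le2(D+1)^3\Big(De^{-(1-H(d'))\Lambda+C\Lambda^{5/8}}+e^{-c\Lambda^{1/4}}\Big)\to0.$$

**iii) False alarms and detection** Under a constant mean $m$, the variables $X_B=|B|\,\mathrm{kl}(\bar Y_B,m)$ are independent. Chernoff's bound on each side of $m$ gives $\mathbb P(X_B\ge x)\le2e^{-x}$. With $\lambda=L/(L+1)$, it follows that
$$\mathbb Ee^{\lambda X_B}\le\frac2{1-\lambda}=2L+2.$$
By Markov's inequality, (1) holds with probability at most $e^{-L}$. Finally $\sum_{J,k,t}e^{-L}\le\delta$, because $\sum_{t\ge2}1/(t\ln^2t)<2.5$ and $(\pi^2/6)^2<2.8$.

For detection, fix $J$ and $x>0$ with $Jx\le d$. Take $t=\tau+D$ and $k=\lfloor x\Lambda\rfloor$. The threshold in (1) is then $(1+o(1))\Lambda$.

Since $\Lambda=o(n)$, the average $\bar Y_{0,t}$ tends to $m_0$ in probability. It attains the infimum in (1) whenever it lies in $\mathcal M$. The last $J$ block averages tend to the averages $\bar g_j$ of $g$ on $(d-jx,d-(j-1)x]$, for $1\le j\le J$. So, uniformly in $\tau$, the statistic is at least
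$$\Lambda\Big(\sum_{j=1}^JxI(\bar g_j)-o_{\mathbb P}(1)\Big).$$
If $d>d^{\rm scan}$, the sum exceeds one for $J=1$ and a suitable $x$. If $d>d^\star$, it exceeds one for $x=d/J$ and $J$ large, since it converges to $\int_0^dI(g)>1$. □

**Proof of Theorem 5:**

**The envelope** For $x$ in the range of $1/I$ on $\mathcal M\cap(m_0,\infty)$, put $\phi(x)=I^{-1}(1/x)$ and $\Psi(x)=x\phi(x)$. Differentiation gives $\Psi'=N\circ\phi$.

Strict convexity of $I$ gives $m_0<N(m)<m$ and $N'=II''/I'^2>0$. So $\Psi'$ is decreasing, and $I(\Psi'(x))=q(\phi(x))/x\le1/x$. The substitution $x=1/I(m)$ shows that
$$\gamma=\sup_{x_0<X}\frac{x_0}X\,A(x_0,X),\qquad A(x_0,X)=\int_{x_0}^XI(\Psi'(x))\,dx.$$
Since $v\ln(1/v)\le1/e$ on $(0,1)$, we obtain
$$\gamma\le e^{-1}\sup q\le1/e.\tag{5}$$

Given $x_0<X$, let $f^*$ equal $\phi(x_0)$ on $(0,x_0]$ and $\Psi'$ on $(x_0,X)$. This function is nonincreasing. It satisfies $\int_0^xf^*=\Psi(x)$ for $x\ge x_0$, and $\int_0^XI(f^*)=1+A(x_0,X)$.

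**Upper bound** Take any $X$ with $d^\star<X<d^{\rm scan}$. If there is none, there is nothing to prove. Put
$$y=X-d^\star,\qquad b=g(d^\star)>m_0,\qquad x_0=1/I(b).$$
From $1=\int_0^{d^\star}I(g)\le d^\star I(b)$, we get $x_0<X$.

Let $f(x)=\min\{g(X-x),b\}$ on $(0,X)$. It is nonincreasing, and $\int_0^XI(f)=1+y/x_0$. Moreover $\int_0^xf\le\int_0^xf^*$ for every $x$. This follows from $f\le b$ when $x\le x_0$, and from $H(X)<1$ when $x>x_0$.

The function $I'(f)$ is bounded, nonnegative and nonincreasing. It is therefore a mixture of indicators of intervals starting at zero. By convexity,
$$\int_0^X\big(I(f^*)-I(f)\big)\ge\int_0^XI'(f)\,(f^*-f)\ge0.$$
Hence $y\le x_0A(x_0,X)\le\gamma X$, that is, $X\le d^\star/(1-\gamma)$. Letting $X$ increase to $d^{\rm scan}$ gives the bound.

**Lower bound** We may restrict the supremum defining $\gamma$ to pairs with $A(x_0,X)\le1$. Indeed, if $A(x_0,X')=1$ and $X>X'$, then $A(x_0,X)\le1+\ln(X/X')\le X/X'$, so $X'$ does at least as well as $X$.

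For such a pair, set $g(u)=f^*(X-u)$ for $u<X$, and $g(u)=\phi(x_0)$ afterwards. Then $H(X)=1$, so $d^{\rm scan}=X$ by (3).

The integral of $I(g)$ reaches $A(x_0,X)$ at time $X-x_0$ and then grows at rate $1/x_0$. Therefore $d^\star=X-x_0A(x_0,X)$. This proves the formula for $\rho$.

For Remark 6, extend this $g$ by $m_0$ on $(-\infty,0]$, and let
$$g_h(u)=m_0+\frac{1-e^{-u/h}}h\int_{u-h}^u(g-m_0).$$
This profile is continuous, strictly increasing and below $g$, with $g_h(0+)=m_0$. So $d^{\rm scan}(g_h)\ge d^{\rm scan}(g)$, while $d^\star(g_h)\to d^\star(g)$ as $h\to0$.

**i) Universal bounds** The upper bound is (5). As $m\downarrow m_0$, Taylor's formula gives $N(m)-m_0\sim(m-m_0)/2$, hence $q(m)\to1/4$. Taking $I(a)=I(b)/e$ and $b\downarrow m_0$ gives $\gamma\ge1/(4e)$.

**ii) Nondecreasing variance** Here $I''$, the inverse of the variance, is nonincreasing. Thus
$$I'(m)^2=2\int_{m_0}^mI'I''\ge2I(m)I''(m),$$
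which means that $\sqrt I$ is concave. Its tangent at $m$ gives $\sqrt{I(N(m))}\le\frac12\sqrt{I(m)}$. So $q\le1/4$, and (5) concludes.

**iii) Decreasing Gaussian variance** Take $Y=-W^2$ with $W\sim\mathcal N(0,v)$, and scale the initial variance to one. Then $I=\frac12(v-1-\ln v)$, and Newton's step sends $v$ to $v\ln(1/v)/(1-v)$. As $v\to0$, we have $I\to\infty$ and $q\to1$. Taking $I(a)=I(b)/e\to\infty$ gives $\gamma=1/e$. □

## Appendix B. Finite-time bounds

The following identities rescale the recursive residuals of Brown et al. (1975). Put $u_i=1-1/i$ and $h_i=\sum_{j\le i}(m_i-m_j)$. Let $h$ equal $h_i$ on $(u_{i-1},u_i]$ for $i\ge2$, and write $z_{s,t}=\mathbb EZ_{s,t}$. Then
$$h_{i+1}-h_i=i(m_{i+1}-m_i),\qquad z_{s,t}=\frac{\int_{u_s}^{u_t}h}{\sqrt{u_t-u_s}},\qquad2\mathcal I_t=\int_0^{u_t}h^2.\tag{6}$$
The first identity is immediate. The second follows from $\bar m_{0,i}-\bar m_{0,i-1}=h_i(u_i-u_{i-1})$. The third is the variance update $2\mathcal I_i-2\mathcal I_{i-1}=h_i^2/(i(i-1))$.

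In particular, nondecreasing means give a nonnegative and nondecreasing $h$.

**Proof of Corollary 7:**

By symmetry, assume that the means are nondecreasing. Put $B=\sqrt{2\mathcal I_{\tau+d_1}}$ and $t=\tau+d_2$. Define $g(u)=\sqrt2\,h(u_\tau+u)/B$ up to $X=u_t-u_\tau=\tilde d_2/\tau^2$, and keep $g$ constant afterwards.

For $I(m)=m^2/2$, identity (6) gives $d^\star(g)=\tilde d_1/\tau^2$. By Theorem 5, $X>d^{\rm scan}(g)$. So $\int_{u_t-x}^{u_t}h>B\sqrt x$ for some $x\le X$.

The left side is linear between the points $x=u_t-u_s$, and the right side is concave. The inequality therefore holds at one of those points, which means that $z_{s,t}>B$ for some $s<t$. The sub-Gaussian tail bound for $Z_{s,t}-z_{s,t}$ concludes. □

**Proof of Theorem 9:**

Put $r=\tau-\ell$ and $t=\tau+d$.

**i) Detection** Subtracting $\bar Y_{0,\tau}$ from both averages on the left gives
$$\bar Y_{\tau,t}-\bar Y_{r,\tau}=\sqrt{\tfrac1d+\tfrac1\tau}\;Z_{\tau,t}-\sqrt{\tfrac1\ell-\tfrac1\tau}\;Z_{r,\tau}.$$
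If there is no alarm by $t$, this quantity is less than $\bar bw$ in absolute value. It is $w_0$-sub-Gaussian around $\pm\Delta$, so this has probability at most $\beta$.

**ii) Masking** Let $a=\Delta/w$, and take
$$h=0\ \text{ up to }u_r,\qquad h=-\frac a{\sqrt{u_\tau-u_r}}\ \text{ on }(u_r,u_\tau],\qquad h=\frac a{\sqrt{u_t-u_\tau}}\ \text{ afterwards}.$$
By (6), the corresponding means change only after $r$ and after $\tau$. The second gap is $aw=\Delta$.

On a subinterval of $[0,u_t]$ of length $x$, the positive and negative parts of $h$ each have integral at most $a\sqrt x$. So $|z_{s,t'}|\le a$ for all $s<t'\le t$.

A $\delta$-uniformly-good test has $b(s,t')\ge\zeta_\delta$ for every pair, because $Z_{s,t'}$ is standard Gaussian under a constant mean. A union bound limits the alarm probability to $t^2e^{-(\zeta_\delta-a)^2/2}\le\beta$. □

## Appendix C. The information threshold

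**Proof of Theorem 8:**

Write $\xi$ for the noise and $\mathbb P_0$ for its law.

**i) A drift that scans miss** Fix a small $\eta>0$, and put
$$K=\lfloor n^{1-\eta}\rfloor,\qquad F(x)=(1-\eta)\sqrt{2x\ln(n/x)},\qquad f_k=\min\Big\{\frac1{\ln n},\,F(k)-F(k-1)\Big\},$$
with $F(0)=0$. For large $n$, $F$ is increasing and strictly concave on $[0,K]$. Set $m_{T+1-k}=f_k$ for $1\le k\le K$, and $m_i=0$ for $i\le T-K$. Keep the mean constant after $T$.

*Information.* For $k\ge\ln^4n$ the cap is inactive, and
$$f_k^2\ge F'(k)^2\ge(1-\eta)^2\,\frac{\ln(n/k)-2}{2k}.$$
By the Cauchy-Schwarz inequality, $2\mathcal I_T\ge(1-K/T)\sum_kf_k^2$. Hence
$$\mathcal I_T\ge\tfrac18(1-\eta)^2(1-\eta^2-o(1))\ln^2n,$$
which is enough when $\eta$ is small.

*Comparison signals.* Index the last $K$ times by $k$. Cut $(0,K]$ into cells with endpoints $k_0=0$ and
$$k_{l+1}=\min\big\{K,\ k_l+\max(1,\lfloor k_l/\ln n\rfloor)\big\}.$$
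There are $O(\ln^2n)$ cells.

For an interval $W\subset(0,K]$, let $W^-$ be the union of the cells inside $W$, and $W^+$ the union of the cells meeting $W$. Define $\nu_W$ to equal the average of $f$ over $W^-$ on $W^-$, to equal $f$ on $W^+\setminus W^-$, and to vanish elsewhere. There are $O(\ln^8n)$ distinct signals $\nu_W$. Each has the same sum as $f$ over $W$, and is at most $f$ outside $W$.

For nonempty $W$, let $j=\max W^+$ and $\lambda=\ln(n/j)\ge\eta\ln n$. We claim that
$$\tfrac12\|\nu_W\|^2\le(1-\eta)^2\lambda+3.\tag{7}$$
If $W^-=(j_0-p,j_0]$ is nonempty, the sum of $f$ over it is at most
$$F(j_0)-F(j_0-p)\le(1-\eta)\sqrt{2\ln(n/j_0)}\,\big(\sqrt{j_0}-\sqrt{j_0-p}\big)\le(1-\eta)\sqrt{2p\ln(n/j_0)}.$$
Since $j\le2j_0$, this part contributes at most $(1-\eta)^2\lambda+\ln2$ to the left side of (7).

The set $W^+\setminus W^-$ consists of at most two cells $(k,k']$, neither of which is a singleton. On each, $k'-k\le k/\ln n$ and $f\le F(k)/k$, so each contributes at most one. This proves (7).

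*Domination.* With probability at least $1-\delta$, the data $\xi$ never trigger an alarm. On this event, suppose that a test $(r,s,t)$ with $t\le T$ fires on the data $m+\xi$.

If it fires through $R^+$, let $W$ index the part of $(s,t]$ among the last $K$ times. If it fires through $R^-$, use $(r,s]$ instead. By Definition 1, the same test fires on $\nu_W+\xi$. In particular $W$ is nonempty.

The data $\nu_W+\xi$ agree with $\xi$ up to $T-j$, so their first alarm lies in $A=\{T-j<\hat\tau\le T\}$. Summing over the distinct nonzero signals, each with its own $j$, gives
$$\mathbb P^T(\hat\tau\le T)\le\delta+\sum_\nu\mathbb P_\nu(A).$$

*Change of measure.* Under $\mathbb P_\nu$, the log-likelihood ratio against $\mathbb P_0$ is $\mathcal N(v,2v)$, with $v=\|\nu\|^2/2$. By (7), for large $n$,
$$\mathbb P_\nu(A)\le e^{(1-\eta)\lambda}\,\mathbb P_0(A)+e^{-\eta^2\lambda/5}.$$
By (2), the average of $\mathbb P_0(A)$ over $T$ is at most $j/n=e^{-\lambda}$. Each signal thus contributes at most $2n^{-\eta^3/5}$ on average. The sum of the $O(\ln^8n)$ contributions tends to zero.

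**ii) A matching tuning** Put $\omega_t=\sqrt{\ln\ln(16t)}$, and let $\xi(A)$ be the noise summed over an interval $A$. The constants $C$ below depend only on $\delta$.

*False alarms.* For $p\ge1$ and $0\le l\le p$, consider the subintervals of $(0,2^p]$ with endpoints in $2^l\mathbb Z$ and length at most $2p2^l$. There are at most $2p2^{p-l}$ of them. By a union bound, with probability at least $1-\delta$, all these intervals satisfy
$$\xi(A)^2\le2|A|\ln\big(16p^42^{p-l}/\delta\big).$$

Given $(s,t]$ of length $k$, take the least $p\ge1$ with $t\le2^p$, and the least $l\ge0$ with $k\le2p2^l$. The largest subinterval with endpoints in $2^l\mathbb Z$ contributes at most $\sqrt{2k\ln(64p^5t/(k\delta))}$.

If $l\ge1$, then $2^l<k/p$. The remainder consists of at most two dyadic intervals of each length below $2^l$, and contributes at most $C\sqrt{2^lp}\le C\sqrt k$. Therefore
$$|\xi((s,t])|\le\sqrt k\,\big(\sqrt{2\ln(t/k)}+C\omega_t\big).$$
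Under a constant mean,
$$|Z_{s,t}|\le\frac{|\xi((s,t])|}{\sqrt{t-s}}+\frac{|\xi((0,s])|}{\sqrt s},$$
so $C_\delta=2C+1$ is valid.

*Detection.* Assume that the means are nondecreasing. If $z_{s,T}\ge b(s,T)+\omega_T$ for some $s$, the test stops by $T$ with probability tending to one. We show that otherwise $\mathcal I_T\le(\frac18+o(1))\ln^2T$.

Put $x_s=(T-s)/s$ and $f(x)=h(u_T-x/T)/\sqrt T$. By (6), $f$ is almost everywhere a nonnegative combination of the indicators of $(0,x_s]$, and $\int f^2=2\mathcal I_T$. Moreover
$$\int_0^{x_s}f=\sqrt{x_s}\,z_{s,T}\le\sqrt{x_s}\,B(x_s),\qquad B(x)=\sqrt{2\ln(e+1/x)}+(C_\delta+1)\omega_T.$$

Let $\Psi(x)=\sqrt x\,B(x)$ on $[x_{T-1},x_1]$, extended linearly to $\Psi(0)=0$. Summing the last inequalities with the coefficients of $f$ gives $\int f^2\le\int f\Psi'$. Hence $\int f^2\le\int\Psi'^2$. Since $|xB'(x)|\le1$,
$$2\mathcal I_T\le B(1/T)^2+\int_{1/T}^T\Big(\frac{B(x)}2+1\Big)^2\frac{dx}x=\frac14\ln^2T+O(\omega_T\ln^{3/2}T).$$

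**iii) Pooling the scales** At time $t\ge2$, cut $(0,t]$ at the points $2^j$ and $t-2^j$, for all $j\ge0$ with $2^j<t$. Let $\Pi$ be the orthogonal projection on centered vectors that are constant on each cell. Its rank is at most $2\log_2t+2$. Stop when
$$\|\Pi Y\|\ge\sqrt{2\log_2t+2}+\sqrt{2\ln(t^2/\delta)}.$$
Gaussian concentration and a union bound show that this strategy is $\delta$-uniformly-good.

A centered nondecreasing vector $m$ is a nonnegative combination of the centered indicators $\varphi_s$ of $(s,t]$. For $s\le s'$, we have $\langle\varphi_s,\varphi_{s'}\rangle=s(t-s')/t$.

The inner product of $\varphi_s-\Pi\varphi_s$ and $\varphi_{s'}-\Pi\varphi_{s'}$ vanishes unless $a<s\le s'<b$ for some cell $(a,b]$. In that case it equals $(s-a)(b-s')/(b-a)$, and the choice of cuts ensures $s\le2a$ and $t-a\le2(t-s)$. Using $(b-s')/(b-a)\le(t-s')/(t-a)$, its ratio to $\langle\varphi_s,\varphi_{s'}\rangle$ is at most
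$$\frac{t(s-a)}{s(t-a)}=1-\frac{a(t-s)}{s(t-a)}\le\frac34.$$
Therefore $\|\Pi m\|^2\ge\|m\|^2/4=\mathcal I_t/2$.

If $\mathcal I_T\ge30\ln T$, projecting on the direction of $\Pi m$ shows that $\|\Pi Y\|$ is at least $\sqrt{15\ln T}$ plus a standard Gaussian variable. For large $T$ the threshold is below $\sqrt{14\ln T}$, so the strategy stops by $T$ with probability tending to one. □
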